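# What Survives Heavy Contamination: Label Envelopes and the Exact Price of an Added Mistake

Claude

*Autonomous unpublished manuscript*

## Abstract

In the heavy contamination model of Klivans, Stavropoulos, Tian and Vasilyan, an adversary enlarges a clean labeled sample by a factor $Q$. We ask what such a dataset still reveals about the clean label of a test point. The answer is a pair of *label envelopes*, which bound the clean label probabilities from above, and we give an algorithm that computes them. Let $t$ be $Q$ times the error of the best concept on the contaminated data, and let $\rho$ be the best clean error. We obtain the following.

1. For classes with sandwiching polynomials, the adversary's damage can be turned entirely into abstentions. With noiseless clean labels, our classifier errs with probability at most $\epsilon$, whatever is added, and abstains with probability at most $t+\epsilon$.
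2. We determine all pairs $(\alpha,\beta)$ for which error $\alpha t+\beta\rho+\epsilon$ is achievable, and achieve each of them efficiently. In particular, the excess error can be brought down to $\frac23(t-\rho)+\epsilon$, and $\frac23$ is optimal for every nontrivial class. This constant was known only to lie between $\frac12$ and $1$.
3. One of the two sandwiching polynomials suffices for error $\frac{1+\sqrt2}{2}t+\epsilon$. For statistical query algorithms this constant is optimal, and error $t/2+\epsilon$ requires both polynomials.

The algorithms work for any marginal that can be sampled, and the degree they use does not depend on $Q$.

## 1 Introduction

Training data is often pooled from many sources. An unreliable source can contribute any number of examples, but it cannot delete those of the others. Klivans, Stavropoulos, Tian and Vasilyan [KSTV25] modeled this situation for binary classification, and showed that a single accurate hypothesis can be learned even when clean examples are a small minority.

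**Learning with Heavy Contamination.** Let $\bar{\mathcal D}$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $\mathcal D$, and let $\mathcal C$ be a concept class. As in [KSTV25], the learner may draw unlabeled examples from $\mathcal D$.

**Definition 1.1** (Heavy Contamination [KSTV25]). *Fix integers $m^*\le M\le Qm^*$. To form a $Q$-heavily contaminated dataset $\bar S$, draw $m^*$ independent clean examples from $\bar{\mathcal D}$, and let an adversary who sees them add $M-m^*$ labeled examples. We write*

$$t=Q\cdot\mathsf{opt}_{\rm total}=Q\min_{f\in\mathcal C}\Pr_{(x,y)\sim\bar S}[f(x)\ne y],\qquad \rho=\mathsf{opt}_{\rm clean}=\inf_{f\in\mathcal C}\Pr_{(x,y)\sim\bar{\mathcal D}}[f(x)\neq y].$$

When $M=Qm^*$, the quantity $t$ is the number of mistakes of the best concept per clean example. Up to sampling error, $t-\rho$ of these are due to the adversary. The algorithm of [KSTV25] has error $t+\epsilon$. It does not say where its errors are, and once $t\ge\frac12$ the guarantee is no better than guessing. This leads us to ask:

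*What does a heavily contaminated dataset reveal about the clean label of a given point, and can this information be extracted efficiently?*

**Label Envelopes.** On a small domain with a very large sample, the answer is easy. The input contains every clean copy of $(x,y)$. Hence the clean probability of label $y$ at $x$ is at most

$$a_y(x)=\min\Big\{1,\ \frac{\text{number of copies of }(x,y)\text{ in }\bar S}{m^*\,\mathcal D(x)}\Big\}.$$

We call $a_+$ and $a_-$ the label envelopes. Wherever both are large, every concept makes many mistakes, so $\mathbb E[\min\{a_+,a_-\}]\le t$.

In high dimension, points do not repeat and the added examples have no density. They may also imitate a clean sample to every efficient test. We show that envelopes can nevertheless be computed efficiently, in a form that is valid on all sets with suitable polynomial approximators (Theorem 3.1). Conversely, an adversary can hide everything except the envelopes (Lemma 5.1). These two facts determine the achievable error.

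**Definition 1.2** ($(\alpha,\beta)$-Learning). *Let $\alpha,\beta\ge0$. An $(\alpha,\beta)$-learner receives $\epsilon,\delta,Q$ and a $Q$-heavily contaminated dataset with sufficiently many clean examples. With probability at least $1-\delta$, it outputs a possibly randomized classifier whose error on $\bar{\mathcal D}$ is at most $\alpha t+\beta\rho+\epsilon$.*

In this language, [KSTV25] give a $(1,0)$-learner, prove a lower bound of $\frac12(t+\rho)$, and ask whether $(\frac12,\frac12)$ is achievable for special classes and distributions, possibly with randomized classifiers.

### 1.1 Our Results

**The Exact Error.** For $Q\ge2$ and any class with two concepts that differ with positive probability, an $(\alpha,\beta)$-learner can exist only if

$$2\alpha b^2+\beta(1-b)\ \ge\ b\qquad\text{for all }b\in[\tfrac12,1].\tag{1.1}$$

For classes with sandwiching polynomials, every such pair is achieved efficiently (Theorems 4.2 and 5.2). Maximizing a quadratic in $1/b$ shows that (1.1) is equivalent to

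$$\alpha\ \ge\ \begin{cases}1-\beta,& 0\le\beta\le\frac13,\\ (1+\beta)^2/(8\beta),&\frac13\le\beta\le1,\\ \frac12,&\beta\ge1.\end{cases}$$

Thus $(\frac12,\frac12)$ is never achievable. The best bound of the form $\rho+c(t-\rho)$ has $c=\frac23$, and the best bound for noiseless clean labels is $t/2$.

We use sandwiching polynomials of accuracy $\Theta(\epsilon)$, whereas [KSTV25] need accuracy $\Theta(\epsilon^2/Q)$ and a hypercontractive marginal. For halfspaces under the Gaussian or uniform distribution, the degree bounds of [DGJ+10, GOWZ10] give time $\mathrm{poly}(M)\cdot d^{\tilde O(1/\epsilon^2)}$ in place of $d^{\tilde O(Q^2/\epsilon^4)}$.

**Abstention.** The envelopes show where prediction is safe. Theorem 4.3 gives classifiers whose predictions have excess error at most $\epsilon$ for every value of $t$. The adversary controls only the abstention rate, which is optimal.

**The Role of Each Sandwiching Polynomial.** Another question of [KSTV25] is whether sandwiching can be relaxed. One polynomial is enough, at the cost of a constant factor that we determine exactly (Theorems 4.5 and 5.5). For the optimal error $t/2$, the sandwiching degree governs the statistical query (SQ) complexity on the hypercube (Theorem 5.4).

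| Sandwiching polynomials | Noiseless clean labels | Arbitrary clean labels | Optimality | Reference |
|---|---|---|---|---|
| Both | $t$ | $t$ | lower bound $\frac12(t+\rho)$ | [KSTV25] |
| Both | $\frac12t$ | $\frac23t+\frac13\rho$ | tight for all algorithms | This work |
| One | $t$ | $\frac{1+\sqrt2}2\,t$ | tight for efficient SQ algorithms | This work |

*Table 1: Error under heavy contamination, up to an additive $\epsilon$, when randomized classifiers are allowed.*

### 1.2 Our Techniques

**Iterative Polynomial Partitioning.** We partition $\mathcal X$ so that, on a typical cell, the input points with each label have the same low-degree moments as $\mathcal D$. We then apply the counting formula for $a_y$ to cells in place of points.

The cap at $1$ in that formula is essential. On a cell where $a_y=1$, the envelope is trivially valid. On the other cells, the input has no more mass than $\mathcal D$. In both cases we compare $\mathcal D$ with only one copy's worth of data, so approximation errors are paid once. A filter that must preserve the clean points may have to keep $Q$ lookalike copies, and pay $Q$ times.

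**Where $\frac23$ Comes From.** Suppose that $a_+\equiv1$ and $a_-\equiv b$, with $b$ slightly above $\frac12$, and that the learner predicts $-1$ with probability $\pi$. The clean labels could all be $+1$. Then the excess error is $\pi$ and $t-\rho\approx\frac12$. They could also be $-1$ with probability $b$. Then the excess error is $(1-\pi)(2b-1)$ and $t-\rho=2b-1$. The two ratios are $2\pi$ and $1-\pi$, and they balance at $\frac23$.

### 1.3 Related Work

**Optimal Error under Contamination.** Randomized classifiers were used against malicious noise in [CDF+99]. Blanc [Bla26] determined their optimal error under malicious and nasty noise, and related it to multiaccuracy and calibration. Klivans, Stavropoulos, Tikhonov and Vasilyan [KSTV26] gave efficient algorithms attaining the optimum for nasty noise with a known marginal. These bounds charge for every corrupted example. Here, added examples that agree with the best concept are free. Improved sandwiching bounds were applied to heavy contamination in [KSV26] through the theorem of [KSTV25], and they can be used in our theorems as well.

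**Partitions and Density Ratios.** Bounds of the envelope type for contaminated populations go back to Horowitz and Manski [HM95]. The split-and-merge procedure with a relative entropy potential is adapted from the multicalibrated partitions of Gopalan, Reingold, Sharan and Wieder [GRSW22], which build on [MM02, HKRR18]. We use it on an adversarial point set, cap the resulting ratios, and show how polynomial approximators tie them to both the clean labels and $t$. Partition-based algorithms for learning with one-sided label noise appear in [DIKM26].

**Abstention.** PQ learners [GKKM20] abstain on adversarial test points but need clean training data. Robustly-reliable learners [BBHS22] certify individual predictions against a bounded number of poisoned examples. Our guarantee is on average over $\mathcal D$, and it holds for arbitrarily large $Q$.

## 2 Notation

We take $\mathcal X\subseteq\mathbb R^d$. Polynomials of degree at most $\ell$ form a space of dimension at most $N=(d+1)^\ell$. Expectations and norms are with respect to $\mathcal D$ unless indicated otherwise. We write $u_+=\max\{u,0\}$ and $\bar{\mathcal D}(A,y)=\bar{\mathcal D}(A\times\{y\})$. Running times suppress polynomial factors in the bit length of the examples.

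Our algorithm takes an integer $m$ with $M/Q\le m\le m^*$. If it also needs $m\ge m_1$, and $m^*\ge m_1$, it can use $m=\max\{m_1,\lceil M/Q\rceil\}$. So $m^*$ need not be known. For $y\in\{\pm1\}$, define the measure

$$P_y(A)=\tfrac1m\,\big|\{(x,y)\in\bar S:x\in A\}\big|.$$

Then $P_+(\mathcal X)+P_-(\mathcal X)\le Q$. A concept $f$ with the smallest error on $\bar S$ satisfies

$$P_+(f=-1)+P_-(f=+1)\le t.\tag{2.1}$$

## 3 Iterative Polynomial Partitioning

The following theorem places the measure $a_y\mathcal D$ above the clean examples with label $y$, and below the input examples with label $y$.

**Theorem 3.1** (Label Envelopes). *Let $\mathcal D$ be any distribution, $\ell\ge1$ and $\epsilon,\delta\in(0,1)$. There is $m_0=\mathrm{poly}(N,1/\epsilon,\log(2/\delta),\log 2Q)$ such that, if $m\ge m_0$, Algorithm 1 runs in time $\mathrm{poly}(M,m_0)$. It outputs an efficiently evaluable partition $\mathcal G$ of $\mathcal X$ and functions $a_+,a_-:\mathcal X\to[0,1]$ that are constant on its cells. The following hold for each label $y$.*

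1. *(Soundness) Fix a set $E$ and a polynomial $p$ of degree at most $\ell$ that is nonnegative on $\mathcal X$. With probability at least $1-\delta$,*
$$\sum_{G\in\mathcal G}\big(\bar{\mathcal D}(G\cap E,y)-a_y(G)\,\mathcal D(G\cap E)\big)_+\le 2\|p-1_E\|_1+\epsilon.$$

2. *(Tightness) Let $E$ be a set and $q$ a polynomial of degree at most $\ell$ with $q\le1_E$ on $\mathcal X$. Both may depend on $\bar S$. With probability at least $1-\delta$,*
$$\sum_{G\in\mathcal G}\big(a_y(G)\,\mathcal D(G\cap E)-P_y(G\cap E)\big)_+\le\|q-1_E\|_1+\epsilon.$$

3. *Every union of cells lies in a family $\mathcal U$ of VC dimension at most $m_0$ that is independent of $\bar S$.*

**Algorithm 1** (Iterative Polynomial Partitioning). Set

$$n_0=\lceil640N/\epsilon\rceil,\quad J=\lceil100\ln(8/\delta)\rceil,\quad B=20n_0,\quad\tau=\epsilon/(8B),\quad\gamma=\tau^2/32.$$

1. Draw $J$ batches of $n_0$ points from $\mathcal D$. A batch $Z$ *covers* $x$ if $r(x)^2\le\sum_{z\in Z}r(z)^2$ for every polynomial $r$ of degree at most $\ell$. Let $\mathcal X_0$ be the set of points covered by more than half of the batches.

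2. Draw $m_0$ reference points from $\mathcal D$, with empirical distribution $R$. Start from the partition $\{\mathcal X_0\}$ of $\mathcal X_0$.

3. For each cell $G$ and label $y$, let $\omega_y(G)=\min\{P_y(G),R(G)\}$. If this is zero, put $\Delta_y(G)=0$. Otherwise let
$$\Delta_y(G)=\max_r\big(\mathbb E_{P_y|G}[r]-\mathbb E_{R|G}[r]\big).$$
Here $r$ ranges over polynomials of degree at most $\ell$ with $|r|\le1$ on the input and reference points in $G$.

4. If $\sum_G\omega_y(G)\Delta_y(G)>\tau$ for some $y$, do the following and return to step 3.
   - *Split.* Divide each cell with $\Delta_y(G)>0$ into $G'=G\cap\{r>\theta\}$ and $G\setminus G'$. Here $r$ is a maximizer, and $\theta$ is chosen so that $P_y(G'|G)-R(G'|G)\ge\Delta_y(G)/2$.
   - *Merge.* Merge all cells with $R(G)=0$. Among the others, merge those that agree on $\lfloor\gamma^{-1}\ln(1+P_{y'}(G)/R(G))\rfloor$ for both labels $y'$.

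5. Output these cells together with $\mathcal X\setminus\mathcal X_0$. Set $a_y=1$ on $\mathcal X\setminus\mathcal X_0$ and on cells with $R(G)=0$. Elsewhere set $a_y(G)=\min\{1,P_y(G)/R(G)\}$.

Covering is a positive semidefiniteness test, and step 3 solves linear programs. A suitable $\theta$ exists because

$$\Delta_y(G)=\int_{-1}^1\big(P_y(r>\theta\mid G)-R(r>\theta\mid G)\big)\,d\theta,$$

and it can be found by sorting.

*Proof of Theorem 3.1.* Let $r$ denote $p$ in part 1 and $q$ in part 2. Both left-hand sides are at most $1$. We may therefore assume $\|r-1_E\|_1\le1$, so that $\|r\|_1\le2$. In both parts, $E$ and $r$ are independent of the points drawn by the algorithm.

**Claim 1.** *With probability at least $1-\delta/4$, we have $\mathcal D(\mathcal X\setminus\mathcal X_0)\le\epsilon/8$ and $|r|\le B$ on $\mathcal X_0$.*

*Proof.* Given $n_0+1$ points, the leverage score of $x_i$ is $\sup_u u(x_i)^2/\sum_ju(x_j)^2$, over polynomials $u$ of degree at most $\ell$. These scores are the diagonal entries of a projection of rank at most $N$, so they sum to at most $N$. A point not covered by the others has score above $\frac12$. By exchangeability, the expected mass left uncovered by a batch is at most $2N/n_0$.

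By Markov's inequality, a batch $Z$ has each of the following properties with probability at least $0.9$:

- (a) it leaves mass at most $20N/n_0$ uncovered;
- (b) $\sum_{z\in Z}|r(z)|\le B$.

By Hoeffding's inequality, with probability at least $1-\delta/4$, each property holds for at least $3J/4$ batches. A point outside $\mathcal X_0$ is then uncovered by at least $J/4$ batches satisfying (a). Hence $\mathcal D(\mathcal X\setminus\mathcal X_0)\le80N/n_0\le\epsilon/8$. A point of $\mathcal X_0$ is covered by some batch satisfying (b), so $|r(x)|\le B$. ∎

**Claim 2.** *There are at most $32\ln(1+Q)/\tau^2$ rounds of splitting and merging. After each, $\mathcal X_0$ has at most $1+(1+\ln(1+Qm_0)/\gamma)^2$ cells.*

*Proof.* The second statement holds because $P_y(G)/R(G)\le Qm_0$ when $R(G)>0$. For the first, let $W_y=R+P_y$ and

$$\Psi=\sum_{y}\ \sum_{G:R(G)>0}R(G)\ln\frac{W_y(G)}{R(G)}.$$

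This potential is nonnegative. It is initially at most $2\ln(1+Q)$, since $u\ln(1+Q/u)$ is increasing in $u$.

Splitting $G$ lowers the term of label $y$ by $R(G)$ times the relative entropy between Bernoulli distributions with means $R(G'|G)$ and $W_y(G'|G)$. In particular, neither label's term increases. For the label selected in step 4,

$$W_y(G'|G)-R(G'|G)=\frac{P_y(G)}{W_y(G)}\big(P_y(G'|G)-R(G'|G)\big)\ge\frac{\omega_y(G)}{2R(G)}\cdot\frac{\Delta_y(G)}2.$$

By Pinsker's inequality, Cauchy–Schwarz and $\sum_GR(G)\le1$, the splits lower $\Psi$ by at least

$$\frac18\sum_{G:R(G)>0}\frac{\omega_y(G)^2\Delta_y(G)^2}{R(G)}\ge\frac{\tau^2}8.$$

The ratio $W_y/R$ of a merged cell is a weighted average of the ratios of its parts. Its logarithm therefore stays in the same interval of length $\gamma$. Merging raises $\Psi$ by at most $2\gamma=\tau^2/16$, so each round lowers $\Psi$ by at least $\tau^2/16$. ∎

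We next choose $m_0$. Condition on the batches. By Claim 2, a union of cells in $\mathcal X_0$ is computed by a branching program with $s=\mathrm{poly}(N/\epsilon,\log(2Qm_0))$ nodes. Each node tests the sign of a polynomial of degree at most $\ell$. By Sauer's lemma, such programs produce at most $((k+1)^N(s+2)^2)^s$ patterns on $k$ points. Unions of cells thus lie in a family $\mathcal U$ of VC dimension $V=O(sN\log(2sN))$.

Since $V$ is polylogarithmic in $m_0$, there is an $m_0$ of the stated size with

$$m_0\ge C(V+B^2)\log(8/\delta)/\epsilon^2,$$

for any desired absolute constant $C$. This proves part 3 and the running time.

Assume the conclusion of Claim 1. Below, all sums range over cells contained in $\mathcal X_0$. Apply the VC inequality to $\{U\cap E:U\in\mathcal U\}$, and Hoeffding's inequality to $1_{\mathcal X_0}|r-1_E|\in[0,B+1]$. With probability at least $1-\delta/4$,

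$$\sum_G|R(G\cap E)-\mathcal D(G\cap E)|\le\frac\epsilon8,\qquad\int_{\mathcal X_0}|r-1_E|\,dR\le\|r-1_E\|_1+\frac\epsilon8.\tag{3.1}$$

For the first inequality, the cells are grouped into two unions according to the sign of the difference.

Let $P_y^{\rm cln}\le P_y$ be the contribution of the first $m$ clean examples. In part 1, $E$ and $r$ are fixed in advance. The same argument gives, with probability at least $1-\delta/4$,

$$\sum_G|P^{\rm cln}_y(G\cap E)-\bar{\mathcal D}(G\cap E,y)|\le\frac\epsilon8,\qquad\int_{\mathcal X_0}|r-1_E|\,dP_y^{\rm cln}\le\|r-1_E\|_1+\frac\epsilon8.\tag{3.2}$$

Finally, put $e_G=B\omega_y(G)\Delta_y(G)$. The stopping rule gives $\sum_Ge_G\le\epsilon/8$. Since $\pm r/B$ are feasible in step 3, every cell with $\omega_y(G)>0$ satisfies

$$\omega_y(G)\,\big|\mathbb E_{P_y|G}[r]-\mathbb E_{R|G}[r]\big|\le e_G.\tag{3.3}$$

**Soundness.** Cells with $a_y(G)=1$ contribute nothing to the sum in part 1. On any other cell, $\omega_y(G)=P_y(G)=a_y(G)R(G)$. Since $p\ge0$, inequality (3.3) gives

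$$\int_Gp\,dP_y^{\rm cln}\le\int_Gp\,dP_y\le a_y(G)\int_Gp\,dR+e_G.$$

This also holds when $P_y(G)=0$. Replacing $p$ by $1_E$ on both sides,

$$P_y^{\rm cln}(G\cap E)-a_y(G)R(G\cap E)\le e_G+\int_G|p-1_E|\,d(P_y^{\rm cln}+R).$$

Summing the positive parts and using (3.1) and (3.2) proves part 1.

**Tightness.** We always have $a_y(G)R(G)=\omega_y(G)\le P_y(G)$. If $\omega_y(G)>0$, then (3.3) and $q\le1_E$ give

$$a_y(G)\int_Gq\,dR\le\omega_y(G)\,\mathbb E_{P_y|G}[1_E]+e_G\le P_y(G\cap E)+e_G.$$

If $\omega_y(G)=0$, the leftmost term is zero and the resulting inequality still holds. Hence

$$a_y(G)R(G\cap E)-P_y(G\cap E)\le e_G+\int_G(1_E-q)\,dR.$$

Sum the positive parts and use (3.1). The remaining cell $\mathcal X\setminus\mathcal X_0$ contributes at most $\epsilon/8$. This proves part 2. ∎

## 4 Applications

### 4.1 Learning with Optimal Error

**Definition 4.1** (Sandwiching). *A class $\mathcal C$ has $\epsilon$-sandwiching degree at most $\ell$ if each $f\in\mathcal C$ admits polynomials $p_{\rm down}\le f\le p_{\rm up}$ of degree at most $\ell$ with $\mathbb E[p_{\rm up}-p_{\rm down}]\le\epsilon$. It has lower $\epsilon$-sandwiching degree at most $\ell$ if each $f$ admits a polynomial $p_{\rm down}\le f$ of degree at most $\ell$ with $\mathbb E[f-p_{\rm down}]\le\epsilon$.*

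**Theorem 4.2** (Sandwiching implies Optimal Error). *Let $\mathcal C$ have $\frac\epsilon{20}$-sandwiching degree at most $\ell$ under $\mathcal D$, and let $(\alpha,\beta)$ satisfy (1.1). Then error $\alpha t+\beta\rho+\epsilon$ is achievable with probability $1-\delta$, from $m_0=\mathrm{poly}(N,1/\epsilon,\log(2/\delta),\log2Q)$ clean examples, in time $\mathrm{poly}(M,m_0)$.*

*Proof.* The pairs $(1,0)$ and $(\frac12,1)$ satisfy (1.1), and (1.1) forces $\alpha\ge\frac12$. So we may assume $\alpha,\beta\le1$.

Run Algorithm 1 with accuracy $\epsilon'=\epsilon/20$ and failure probability $\delta/6$. On each cell let $b=\min\{a_+,a_-\}$, and call a label attaining this minimum the *minority* label. Predict the minority label with probability

$$\pi=\begin{cases}0,&b\le\frac12,\\ \alpha b,&b>\frac12,\end{cases}$$

and predict the other label otherwise.

Sandwiching polynomials for a concept give polynomials above and below the indicator of each of its two label sets, with $L_1$ error at most $\epsilon'/2$. Let $f$ minimize the error on $\bar S$. Apply tightness to $E=f^{-1}(-y)$ for both labels $y$. With (2.1), this yields

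$$\mathbb E[b]\le\mathbb E[a_+1_{f=-1}]+\mathbb E[a_-1_{f=+1}]\le t+3\epsilon'.\tag{4.1}$$

Fix $g\in\mathcal C$ with clean error at most $\rho+\epsilon'$. Call the sets $A=G\cap g^{-1}(s)$ of positive mass *atoms*, where $s\in\{\pm1\}$. Let $\lambda_A$ be the clean probability of the minority label given $x\in A$. Soundness, applied to the four pairs $(g^{-1}(s),y)$, yields

$$\sum_A\mathcal D(A)\,(\lambda_A-b)_+\le8\epsilon'.\tag{4.2}$$

Our conditional error on $A$ is $e(\lambda_A)$, where $e(\lambda)=\pi+(1-2\pi)\lambda$. We claim that, for $\lambda\in[0,1]$,

$$e(\lambda)\le\alpha b+\beta\min\{\lambda,1-\lambda\}+2(\lambda-b)_+.\tag{4.3}$$

The function $e(\lambda)-\beta\min\{\lambda,1-\lambda\}$ is convex and $2$-Lipschitz. It therefore suffices to bound it by $\alpha b$ at $\lambda=0$ and at $\lambda=b$.

- At $\lambda=0$ its value is $\pi\le\alpha b$.
- At $\lambda=b\le\frac12$ its value is $(1-\beta)b$. This is at most $\alpha b$, because (1.1) at the point $\frac12$ says $\alpha+\beta\ge1$.
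- At $\lambda=b>\frac12$ its value is $\alpha b+b-2\alpha b^2-\beta(1-b)$, which is at most $\alpha b$ by (1.1).

The concept $g$ is constant on $A$, so its conditional error there is at least $\min\{\lambda_A,1-\lambda_A\}$. Averaging (4.3) over the atoms bounds our error by

$$\alpha(t+3\epsilon')+\beta(\rho+\epsilon')+16\epsilon'\le\alpha t+\beta\rho+\epsilon.\qquad∎$$

By (4.1) and (4.2), the rule that never predicts the minority label has error at most $t+\epsilon$. The guarantee of [KSTV25] is thus recovered with a deterministic classifier and the improved running time.

### 4.2 Learning with Abstention

We now allow the output $\bot$, meaning that no prediction is made.

**Theorem 4.3** (Errors become Abstentions). *Under the assumption on $\mathcal C$ and with the resources of Theorem 4.2, each of the following can be achieved with probability $1-\delta$. Probabilities are over $(x,y)\sim\bar{\mathcal D}$ and the randomness of $h$.*

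1. *If the clean labels are given by some $g\in\mathcal C$:*
$$\Pr[h(x)=-y]\le\epsilon,\qquad\Pr[h(x)=\bot]\le t+\epsilon.$$
2. *For arbitrary clean labels and any fixed $g\in\mathcal C$, unknown to the learner:*
$$\Pr[h(x)=-y]\le\Pr[h(x)\ne\bot,\ g(x)\ne y]+\epsilon,\qquad\Pr[h(x)=\bot]\le2t+\epsilon.$$

*Proof.* We use the notation of the previous proof. Inequality (4.2) holds for any fixed $g\in\mathcal C$.

For part 1, abstain with probability $b$, and otherwise predict the non-minority label. By (4.1), the abstention rate is at most $t+3\epsilon'$. Every atom has $\lambda_A\in\{0,1\}$, so the conditional error on it is exactly $(\lambda_A-b)_+$. Now apply (4.2).

For part 2, abstain when $b>\frac12$, and otherwise predict the non-minority label. The abstention rate is at most $2\mathbb E[b]\le2t+6\epsilon'$. On an atom with $b\le\frac12$, our conditional error exceeds that of $g$ by at most $(2\lambda_A-1)_+\le2(\lambda_A-b)_+$. Apply (4.2) again. ∎

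Soundness needs only nonnegative approximators, which come from ordinary $L_2$ approximators by squaring, as in [KSTV25]. Indeed, $\|r-1_E\|_2\le\epsilon\le1$ implies $\|r^2-1_E\|_1\le3\epsilon$. With many labels, this gives a guarantee that is meaningful for large $Q$ and involves neither sandwiching nor $t$.

**Corollary 4.4** (Lists of Labels). *Suppose the clean labels are given by $g:\mathcal X\to[K]$, and there are nonnegative polynomials $p_j$ of degree at most $\ell$ with $\sum_j\|p_j-1_{g=j}\|_1\le\epsilon$. With the resources of Theorem 3.1 multiplied by $\mathrm{poly}(K)$, one can learn a randomized list $L(x)\subseteq[K]$ such that, with probability $1-\delta$,*

$$\Pr[g(x)\notin L(x)]\le3\epsilon,\qquad\mathbb E|L(x)|\le Q+\epsilon.$$

*Proof.* For each $j$, rename label $j$ as $+1$ and all others as $-1$. Run Algorithm 1 with parameters $\epsilon/K$ and $\delta/(2K)$, and let $a^{(j)}$ be the envelope of $+1$. Include $j$ in $L(x)$ with probability $a^{(j)}(x)$. Soundness with $E=g^{-1}(j)$ gives $\sum_j\mathbb E[(1-a^{(j)})1_{g=j}]\le3\epsilon$. Tightness with $E=\mathcal X$ and $q=1$ gives $\sum_j\mathbb E[a^{(j)}]\le M/m+\epsilon$. ∎

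### 4.3 Learning from One Sandwiching Polynomial

A lower sandwiching polynomial remains valid if the concept is changed to $+1$ on a set of negligible mass, however complicated that set is. So lower sandwiching survives the addition of a backdoor with target label $+1$, whereas two-sided sandwiching need not.

**Theorem 4.5** (One Side Suffices). *Let $\mathcal C$ have VC dimension $v$ and lower $\frac\epsilon C$-sandwiching degree at most $\ell$, for a large absolute constant $C$. Then error $\frac{1+\sqrt2}2t+\epsilon$ is achievable with probability $1-\delta$. If the clean labels are given by a concept in $\mathcal C$, so is error $t+\epsilon$. The resources are those of Theorem 4.2 multiplied by $\mathrm{poly}(v)$.*

*Proof.* Let $\epsilon'=\epsilon/C$. Let $f$ minimize the error on $\bar S$, and put $E_\pm=f^{-1}(\pm1)$. Run Algorithm 1 with accuracy $\epsilon'$, and write $b=a_-$. We first show that each of the following sums is $O(\epsilon')$, where $y$ is either label:

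$$\sum_G\big(b\,\mathcal D(G\cap E_+)-P_-(G\cap E_+)\big)_+,\tag{4.4}$$

$$\sum_G\big(\bar{\mathcal D}(G\cap E_-,-1)-b\,\mathcal D(G\cap E_-)\big)_+,\tag{4.5}$$

$$\sum_G\big(\bar{\mathcal D}(G\cap E_{-y},y)-P_y(G\cap E_{-y})\big)_+.\tag{4.6}$$

For (4.4), use tightness with $q=(1+p_{\rm down})/2$.

For (4.5) and a fixed concept, use soundness with $p=(1-p_{\rm down})/2\ge0$. The class has a cover of size $(2/\epsilon')^{O(v)}$ at disagreement probability $\epsilon'$ [Hau95]. We divide the failure probability by this size and take a union bound. Changing the concept on mass $\epsilon'$ changes (4.5) by at most $\epsilon'$. The bound therefore holds for all concepts at once.

For (4.6), note that the sets $U\cap f^{-1}(-y)$, with $U\in\mathcal U$ and $f\in\mathcal C$, have VC dimension $O(m_0+v)$. Take $m$ to be at least a large multiple of $(m_0+v+\log(1/\delta))/\epsilon'^2$. The VC inequality for the first $m$ clean examples gives $\bar{\mathcal D}(U\cap E_{-y},y)\le P_y(U\cap E_{-y})+\epsilon'$ for all $U$. Choose $U$ to be the union of the cells that contribute to (4.6).

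Now let $\alpha=(1+\sqrt2)/2$. Predict $-1$ with probability $\pi=0$ if $b\le\frac12$, and with probability $\pi=\min\{1,\alpha b\}$ otherwise. On a part of a cell where the clean label is $-1$ with probability $\lambda$, the error is $e(\lambda)=\pi+(1-2\pi)\lambda$.

We have $e(0)\le\alpha b$ and $e(b)\le\alpha\min\{b,1-b\}$. The latter is immediate when $\pi\in\{0,1\}$. When $b>\frac12$ and $\pi=\alpha b$, it follows from

$$\alpha(1-b)-e(b)=\alpha(2b^2-2b+1)-b=\alpha(\sqrt2\,b-1)^2.$$

By linearity, $e(\lambda)\le\alpha b$ and $e(\lambda)\le\alpha(1-\lambda)$ on $[0,b]$. The slope of $e$ is at most $1$, so on all of $[0,1]$,

$$e(\lambda)\le\alpha\max\{b,\lambda\},\qquad e(\lambda)\le\alpha(1-\lambda)+3(\lambda-b)_+.$$

Use the first bound on each $G\cap E_+$. By (4.4) and (4.6), the error on $E_+$ is at most $\alpha P_-(E_+)+O(\epsilon')$. Use the second on each $G\cap E_-$. By (4.5) and (4.6), the error on $E_-$ is at most $\alpha P_+(E_-)+O(\epsilon')$. The first statement follows from (2.1).

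If the clean labels are given by $g\in\mathcal C$, predict $-1$ with probability $b$ instead. The error on $g^{-1}(-1)$ is the sum (4.5) for $g$, hence $O(\epsilon')$. The error on $g^{-1}(+1)$ is at most $\mathbb E[b1_{E_+}]+\bar{\mathcal D}(E_-,+1)$. By (4.4), (4.6) and (2.1), this is at most $t+O(\epsilon')$. ∎

## 5 Lower Bounds for Learning with Heavy Contamination

### 5.1 Information-Theoretic Bounds

An adversary can make all clean distributions below a given pair of envelopes look identical.

**Lemma 5.1** (Only the Envelopes Survive). *Let $Q\ge2$, $M=\lfloor Qm^*\rfloor$ and $f\in\mathcal C$. Let $a_\pm:\mathcal X\to[0,1]$ satisfy $a_++a_-\ge1$. There is one distribution over datasets that an adversary can produce from every clean distribution with marginal $\mathcal D$ and label probabilities $\lambda_y(x)\le a_y(x)$. Under it, $t\le\mathbb E[a_{-f(x)}(x)]+o(1)$ with probability $1-o(1)$ as $m^*\to\infty$.*

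*Proof.* For each clean example $(x,y)$, the adversary adds $(x,-y)$ with probability $1-(1-a_{-y}(x))/\lambda_y(x)$. This lies in $[0,1]$, because $\lambda_y=1-\lambda_{-y}\ge1-a_{-y}$. A sampled point $x$ then appears only with label $y$ with probability $1-a_{-y}(x)$, and with both labels otherwise. These probabilities do not depend on $\lambda$.

The adversary pads the dataset to size $M$ with copies of a fixed example that $f$ labels correctly, and shuffles it. Each sampled point contributes a mistake of $f$ with probability $a_{-f(x)}(x)$. The bound on $t$ follows from the law of large numbers. ∎

**Theorem 5.2** (The Region is Exact). *Suppose $f_1,f_2\in\mathcal C$ differ on a set $Z$ with $\theta=\mathcal D(Z)>0$. If there is an $(\alpha,\beta)$-learner for some $Q\ge2$, with any running time and sample size, then (1.1) holds.*

*Proof.* Fix $b\in[\frac12,1]$. Apply Lemma 5.1 with $f=f_1$, $a_{f_1(x)}(x)=1$ and $a_{-f_1(x)}(x)=b1_Z(x)$. Then $t\le\theta b+o(1)$. Two clean distributions lie below these envelopes.

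- In the first, the label is $f_1(x)$, so $\rho=0$.
- In the second, the label is $f_2(x)$ with probability $b$ and $f_1(x)$ otherwise, so $\rho\le\theta(1-b)$.

Suppose a classifier predicts $f_2(x)$ with probability $\pi$ given $x\in Z$. Its errors on the two distributions satisfy $\mathrm{err}_1\ge\theta\pi$ and $\mathrm{err}_2\ge\theta(b-(2b-1)\pi)$. Hence

$$(2b-1)\,\mathrm{err}_1+\mathrm{err}_2\ge\theta b.$$

Run the learner with $\delta=\frac14$. Its input has the same law in both cases, so with probability at least $\frac12$ its output meets both guarantees. Therefore

$$\theta b\le2b\,(\alpha\theta b+\epsilon)+\beta\theta(1-b)+o(1).$$

Let $m^*\to\infty$ and then $\epsilon\to0$. ∎

The same instances show that the abstention rates in Theorem 4.3 are optimal. Take $b>\frac12$, and suppose a classifier has excess error at most $\epsilon$ against $f_1$ in the first case and against $f_2$ in the second. Within $Z$, it predicts $f_2$ on mass at most $\epsilon$, and $f_1$ on mass at most $\epsilon/(2b-1)$. So its abstention rate is at least $t/b-O_b(\epsilon)$. Take $b=1$ for part 1, and $b$ close to $\frac12$ for part 2.

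### 5.2 Statistical Query Bounds

In the SQ model [Kea98], the input is a distribution $\bar P=\frac1Q\bar{\mathcal D}+(1-\frac1Q)\bar{\mathcal A}$, with $\bar{\mathcal A}$ arbitrary. Here $t$ is $Q$ times the least error of a concept on $\bar P$. The algorithm knows $\mathcal D$, and it may ask for $\mathbb E_{\bar P}[\phi]$, for any $\phi$ with $|\phi|\le1$, up to an additive tolerance. We say it has *complexity $L$* if it makes at most $L$ queries of tolerance $1/L$ and succeeds with probability $\frac23$. In this subsection $Q=2$ and $\mathcal D$ is uniform on $\{\pm1\}^d$.

We use the following standard argument.

**Lemma 5.3.** *Let $\bar P_0$ be an instance and $\bar P_\iota$ a random instance. Suppose that $L>3$ and $\mathbb E_\iota\big(\mathbb E_{\bar P_\iota}[\phi]-\mathbb E_{\bar P_0}[\phi]\big)^2\le L^{-4}$ for every query $\phi$. If an algorithm of complexity $L$ achieves a guarantee on all these instances, then a single classifier meets that guarantee both on $\bar P_0$ and on some $\bar P_\iota$.*

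*Proof.* Answer all queries exactly according to $\bar P_0$. By Markov's inequality and a union bound, these answers are also valid for $\bar P_\iota$, except with probability $1/L$. Consider the oracle for $\bar P_\iota$ that gives these answers whenever they are valid. Comparing with it, the output meets both guarantees with probability at least $\frac13-\frac1L>0$. ∎

The next theorem parallels the lower bound for agnostic learning in [DFT+15].

**Theorem 5.4** (Optimal Error requires Sandwiching). *Suppose $f:\{\pm1\}^k\to\{\pm1\}$ has no $\epsilon$-sandwiching polynomials of degree $\ell\ge1$. Let $d\ge k^3$ exceed an absolute constant. Let $\mathcal C$ contain both constants and every function $f(x_{i_1},\dots,x_{i_k})$ with distinct indices. Then no SQ algorithm of complexity $d^{\ell/16}$ achieves error $t/2+\epsilon/20$, even when the clean labels are given by a concept in $\mathcal C$.*

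*Proof.* By linear programming duality [Baz09], the least mean of a degree-$\ell$ polynomial above $f$ equals the largest mean of $f$ under an $\ell$-wise uniform distribution. The same holds for $-f$. So there are an $\ell$-wise uniform distribution $\mu$ and a label $y$ with

$$\Pr_\mu[f=y]>\Pr_{\rm unif}[f=y]+\epsilon/4.$$

Take $k$ disjoint blocks of $n=\lfloor d/k\rfloor$ coordinates, and let $\iota$ select one uniformly random coordinate from each. Let $\mu_\iota$ follow $\mu$ on the selected coordinates and be uniform on the rest.

In $\bar P_\iota$, the clean label is always $-y$, and the added examples are drawn from $\mu_\iota$ with label $y$. The concept $f(x_\iota)$ shows that $t<1-\epsilon/4$. In $\bar P_0$, the clean label is always $y$, and the added examples are uniform with label $-y$. Here $t=1$. The errors of any classifier on these two instances sum to $1$. The two guarantees sum to less than $1-\epsilon/8+\epsilon/10$, so they cannot both hold.

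It remains to check the hypothesis of Lemma 5.3. For a query $\phi$, put $\psi=\phi(\cdot,y)$. Then

$$\mathbb E_{\bar P_\iota}[\phi]-\mathbb E_{\bar P_0}[\phi]=\frac12\sum_{T\subseteq[k],\,|T|>\ell}\mathbb E_\mu\Big[\prod_{j\in T}x_j\Big]\,\hat\psi(\iota(T)).$$

By Cauchy–Schwarz, the square of this difference is at most

$$\Big(\sum_{|T|>\ell}n^{-|T|}\Big)\Big(\sum_Tn^{|T|}\hat\psi(\iota(T))^2\Big).$$

The set $\iota(T)$ is uniform over $n^{|T|}$ possibilities, and these families are disjoint for different $T$. By Parseval's identity, the second factor has mean at most $1$. The first is at most $\sum_{j>\ell}(k/n)^j/j!\le(k/n)^\ell\le d^{-\ell/4}$. ∎

Majority on sufficiently many bits has $\epsilon$-sandwiching degree $\tilde\Omega(1/\epsilon^2)$ (see [DGJ+10]). For halfspaces on the hypercube in large dimension, the exponent $\tilde O(1/\epsilon^2)$ from Theorem 4.2 therefore matches the SQ lower bound up to logarithmic factors.

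For our last bound, let $d$ be even and identify the hypercube with $\mathbb F_2^d$. For an affine subspace $H$ of dimension $d/2$, let $f_H$ equal $+1$ on $H$ and $-1$ elsewhere. Let $\mathcal C_d$ consist of these functions and the two constants. It has VC dimension $O(d^2)$ and lower $2^{1-d/2}$-sandwiching degree $0$.

**Theorem 5.5** (The Price of One Side). *For each $\alpha<\frac{1+\sqrt2}2$ there is $\epsilon>0$ such that, for large $d$, no SQ algorithm of complexity $2^{d/8}$ achieves error $\alpha t+\epsilon$ for $\mathcal C_d$. If the clean labels must be given by a concept in $\mathcal C_d$, the same holds for each $\alpha<1$.*

*Proof.* Fix $b\in[\frac12,1]$. In $\bar P_0$, the point is uniform and its label is independently $-1$ with probability $b/2$. This is a contamination of the clean distribution with constant label $+1$, and $t\le b$.

In $\bar P_H$, the clean label is independently $-1$ with probability $b$. The added examples are uniform on $H$ with label $+1$. The concept $f_H$ shows that $t\le1-b+2^{-d/2}$.

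On a query $\phi$, the two instances differ by half the difference between the means of $\phi(\cdot,+1)$ on $H$ and on the whole cube. Let $H$ be the image of a uniformly random injective affine map from $\mathbb F_2^{d/2}$. The images of any two distinct points form a uniform pair of distinct points, so their covariance under $\phi(\cdot,+1)$ is nonpositive. The difference thus has second moment at most $2^{-d/2}$, and Lemma 5.3 applies.

If a classifier predicts $-1$ with probability $\pi$, its errors on the two instances are $\pi$ and $b-(2b-1)\pi$. Add $2b-1$ times the first guarantee to the second. This gives

$$b\le\alpha\big(2b^2-2b+1+2^{-d/2}\big)+2\epsilon.$$

The ratio $b/(2b^2-2b+1)$ equals $\frac{1+\sqrt2}2$ at $b=1/\sqrt2$, which proves the first statement. At $b=1$ it equals $1$ and both clean labelings are constant, which proves the second. ∎

## 6 Discussion

Label envelopes reduce learning under heavy contamination to a one-variable decision problem on each cell. The constants $\frac12$, $\frac23$ and $\frac{1+\sqrt2}2$ all arise from that problem. Several questions remain.

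1. *Classical one-sided classes.* Our example separating one-sided from two-sided sandwiching is built from rare exceptions. We do not know whether DNF formulas or intersections of halfspaces have a substantially cheaper side.
2. *Characterization away from the optimum.* Theorem 5.4 shows that sandwiching is necessary for $\alpha=\frac12$. Which notion of approximation characterizes a given larger $\alpha$?
3. *Light contamination.* Theorem 4.2 holds for all $Q$, but Theorem 5.2 assumes $Q\ge2$. The exact region for a given class and a given $Q<2$ is not determined here.
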